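# The Price of Adaptation in Huber's ε-Contamination Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Gao and Ren constructed an estimator for Huber's $\epsilon$-contamination model that does not use $\epsilon$ and attains an entropy bound under total variation loss. They left other losses open. We give a construction for every model and every separable metric loss, with no entropy assumption, and we determine the cost of not knowing $\epsilon$. For a convex model with any seminorm loss, the error of our estimator is at most a constant times the larger of the minimax error at known $\epsilon$ and a two-point modulus. If the model is also centrally symmetric, no estimator improves on this rate outside a small fraction of the contamination scales. The worst-case cost over convex models is a factor of exact order $\sqrt{\log\log n}$, and it occurs even under total variation loss. For arbitrary models, the worst-case cost in sample size has exact order $\log\log n$ if $\epsilon$ may be overstated by a factor of two, and $\log n$ if it may not. An iterated logarithm is unavoidable already in the Gamma location family.

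## 1 Introduction

In the contamination model of Huber [12], one observes $n$ independent draws from
$$(1-\epsilon)P_\theta+\epsilon Q,\qquad \theta\in\Theta, \tag{1}$$
where $Q$ is arbitrary. The proportion $\epsilon$ is not identifiable, so an estimator should work without it. Chen, Gao and Ren [5] showed that under total variation loss a Scheffé tournament, which does not use $\epsilon$, has error at most of order
$$\min_{\delta>0}\Big\{\delta+\sqrt{\log\mathcal N(\delta)/n}\Big\}\vee\epsilon, \tag{2}$$
where $\mathcal N(\delta)$ is the covering number of the model. Their construction is tied to total variation, and (2) is the minimax rate only under further conditions. They asked for constructions under other losses. This leads to the question studied here: in an arbitrary problem, how close can one estimator come to the minimax error at every $\epsilon$?

Let $\Theta$ be a subset of a separable pseudometric space $(\mathbb T,L)$. Estimators take values in $\mathbb T$ and may be randomized. Define
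$$r(\hat\theta,\epsilon)=\inf\Big\{r\ge0:\ \sup_{\theta,Q}\mathbb P_{(\epsilon,\theta,Q)}\{L(\hat\theta,\theta)>r\}\le\tfrac14\Big\},\qquad \mathcal R_n(\epsilon)=\inf_{\hat\theta}r(\hat\theta,\epsilon).$$
Thus $\mathcal R_n(\epsilon)$ is the minimax error when $\epsilon$ is known.

Our general upper bound, Theorem 3.1, holds for every such problem and contains (2). For convex models with a seminorm loss it gives the rate
$$\Psi_j=\mathcal R_n(\epsilon_j)\ \vee\ \max_{i\le j}\ \omega\Big(\epsilon_i,\epsilon_j;\sqrt{\tfrac{\log(j-i+2)}{n}}\Big) \tag{3}$$
simultaneously at all levels $\epsilon_1<\dots<\epsilon_J$. Here there is one level for each dyadic size of $\mathcal R_n$, and $\omega$ is a Hellinger modulus between two contamination levels. Our main result, Theorem 3.3, shows that (3) is attainable in every convex model. It also shows that in every centrally symmetric convex model, (3) cannot be improved outside a small fraction of the levels. Together with Theorem 4.1, it yields
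$$\sup_{\text{convex models}}\ \inf_{\hat\theta}\ \sup_{\epsilon\le1/2}\ \frac{r(\hat\theta,\epsilon)}{\mathcal R_n(\epsilon)}\asymp\sqrt{\log\log n}. \tag{4}$$
Theorem 5.1 gives the corresponding sharp statement for arbitrary models.

The standard tool for unknown $\epsilon$ is Lepski's method [17], used for example in [6]. Jain, Orlitsky and Ravindrakumar [14] formulate it for arbitrary robust estimators. It needs the estimators at all levels above the true one to be accurate simultaneously, and a union bound then costs a factor in sample size that is logarithmic in the number of levels. The closest construction to ours is due to Juditsky and Nemirovski [15], who aggregate pilot estimates by testing convex hypotheses and also lose a logarithmic factor in sample size. Our selection rule is Birgé's [2]. Our modulus combines the Hellinger modulus of Donoho and Liu [9] with the between-class modulus of Cai and Low [4]. What is new is the rate (3), its optimality model by model, and the sharp worst-case costs.

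Costs of unknown $\epsilon$ have been found in other senses. Liu and Gao [18] obtain a logarithmic cost in mean squared error for estimating a density at a point, and [8, 19] obtain costs for confidence sets. Our lower bounds concern point estimation at constant probability, so they are not caused by rare large errors. Minimax rates at a given contamination level under star-shaped constraints are studied in [20], and two-point tests with a misspecified level in [22].

Section 2 treats the testing problem behind the construction. Section 3 gives the estimator and its optimality, Section 4 gives applications, and Section 5 discusses arbitrary models. Section 6 contains the proofs.

We write $\mathcal U_\epsilon(\theta)$ for the set of laws (1), that is, the probability measures $M\ge(1-\epsilon)P_\theta$. These sets increase with $\epsilon$. Lower-case letters denote densities, $H^2(M,M')=\int(\sqrt m-\sqrt{m'})^2$, and $\chi^2(M\|M')=\int(m-m')^2/m'$. The total variation distance is $\mathsf{TV}$ and the empirical measure is $\hat P$. Constants in $C,\lesssim,\asymp$ are universal, except that in the examples of Sections 4.2 and 4.3 they may depend on the fixed parameters of the model.

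## 2 Robust Testing

Fix $s,t\in\mathbb T$ and $\epsilon'\le\epsilon$. Given $n$ i.i.d. observations from $M$, consider
$$\begin{aligned}H_0&:\ M\in\mathcal U_{\epsilon'}(\theta)\text{ for some }\theta\in\Theta\text{ with }L(\theta,s)\le L(s,t)/4,\\ H_1&:\ M\in\mathcal U_{\epsilon}(\theta)\text{ for some }\theta\in\Theta\text{ with }L(\theta,t)\le L(s,t)/4.\end{aligned}$$
Let $\Delta_n(\epsilon',\epsilon;x)$ be the smallest $\Delta\in[0,\infty]$ such that, whenever $L(s,t)>\Delta$, some test has both error probabilities at most $e^{-x}$. It is nondecreasing in $\epsilon'$, $\epsilon$ and $x$. Its two-point counterpart is
$$\omega(\epsilon',\epsilon;h)=\sup\big\{L(\theta',\theta):\ H(M',M)\le h\text{ for some }M'\in\mathcal U_{\epsilon'}(\theta'),\ M\in\mathcal U_\epsilon(\theta)\big\}.$$

We call the model *convex* if $\mathbb T$ is a vector space, $L(s,t)=\|s-t\|$ for a seminorm, $\Theta$ is convex with finite positive diameter, and $\theta\mapsto P_\theta$ is affine with all $P_\theta$ dominated by one $\sigma$-finite measure. Convex classes of densities under $L_p$, pointwise or Wasserstein-1 loss are examples, when their diameter is finite.

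**Theorem 2.1.** *Let $\epsilon'\le\epsilon$ and $x>0$.*

1. *If $\mathbb T$ is a set of distributions, $L=\mathsf{TV}$ and $\epsilon\le1/2$, then $\Delta_n(\epsilon',\epsilon;x)\le4(\epsilon+\sqrt{2x/n})$.*
2. *If the model is convex, then $\Delta_n(\epsilon',\epsilon;x)\le2\omega(\epsilon',\epsilon;\sqrt{4x/n})$.*
3. *In every model, $\Delta_n(\epsilon',\epsilon;x)\le4\mathcal R_k(\epsilon)$ whenever $1\le k\le n/\lceil8x\rceil$.*

The three tests are classical. They are the Scheffé test [5, 7], the Le Cam–Birgé test between convex sets [1, 16] in the form used in [11], and a majority vote.

## 3 Construction of Upper Bounds and Their Optimality

Fix levels $\epsilon_1\le\dots\le\epsilon_J$ and finite nonempty sets $S_1,\dots,S_J\subset\mathbb T$ of candidates. A point lying in several sets counts once for each. Choose positive numbers $x_{ij}=x_{ji}$ and $\psi_1\le\dots\le\psi_J$ with
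$$\psi_j\ge\Delta_n(\epsilon_i,\epsilon_j;x_{ij})\qquad\text{for all }i\le j.$$

Any two candidates $s\in S_i$ and $t\in S_j$ with $i\le j$ play a match, the order being arbitrary if $i=j$. If $L(s,t)\le\psi_j$, then $s$ wins. Otherwise the winner is decided by a test from Section 2 with levels $(\epsilon_i,\epsilon_j)$ and errors at most $e^{-x_{ij}}$. The estimator $\hat\theta$ is a candidate minimizing
$$D(s)=\max\{L(s,t):\ t\text{ beats }s\},\qquad\max\emptyset=0.$$

**Theorem 3.1.** *For every $i$, every $\epsilon\le\epsilon_i$, every $Q$, and every $\theta$ within distance $\psi_i/4$ of $S_i$,*
$$\mathbb P_{(\epsilon,\theta,Q)}\Big\{L(\hat\theta,\theta)>\tfrac54\psi_i\Big\}\le\sum_{j=1}^J|S_j|e^{-x_{ij}}.$$

To recover (2), let every $S_j$ be a minimal $\delta$-net in total variation. Take $J=\lceil\sqrt n\rceil$, $\epsilon_j=(j/\sqrt n)\wedge\frac12$ and $x_{ij}=\log\mathcal N(\delta)+2(i\vee j)^2$. By Theorem 2.1(1), for $\epsilon\le\epsilon_i$ the error is at most $C\{\delta+(i+\sqrt{\log\mathcal N(\delta)})/\sqrt n\}$ with probability at least $1-e^{-i^2}$. This is Theorem 3.1 of [5], up to constants.

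Replacing the nets by pilot estimates removes the entropy.

**Theorem 3.2.** *Let $m=\lfloor n/3\rfloor\ge1$ and $\eta>0$. For every model and all levels $\epsilon_1\le\dots\le\epsilon_J$, there is an estimator such that, for all $j$ and all $\epsilon\le\epsilon_j+1/(8n)$,*
$$r(\hat\theta,\epsilon)\le\Big[5\mathcal R_m(\epsilon_j)\ \vee\ \tfrac54\max_{i\le j}\Delta_m\big(\epsilon_i,\epsilon_j;6\log(j-i+2)\big)\Big]+\eta .$$

In particular, Theorem 2.1(3) gives, for the same $\epsilon$ and provided $n_j\ge1$,
$$r(\hat\theta,\epsilon)\le5\mathcal R_{n_j}(\epsilon_j)+\eta,\qquad n_j=\Big\lfloor \frac{m}{\lceil48\log(j+1)\rceil}\Big\rfloor. \tag{5}$$

For convex models we can identify the optimal rate. Group the points $2^{-k}$, $1\le k\le\log_2n$, according to the value of $\lfloor\log_2\mathcal R_n(2^{-k})\rfloor$. This value is finite by Lemma 6.1(2) below. Keep the largest point of each group, and call the resulting points $\epsilon_1<\dots<\epsilon_J=1/2$ the *scales* of the model. With $R_j=\mathcal R_n(\epsilon_j)$,
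$$\epsilon_1\ge1/n,\qquad\epsilon_{j+1}\ge2\epsilon_j,\qquad R_l\ge2^{l-j-1}R_j\quad(l>j). \tag{6}$$
Define $\Psi_j$ by (3).

Call the model *$b$-balanced*, for $0<b\le1$, if some $\theta_0\in\Theta$ satisfies $\theta_0+b(\Theta-\Theta)\subset\Theta$. Every centrally symmetric convex set is $\frac12$-balanced. The densities on $[0,1]$ with Hölder norm at most a given constant greater than one are balanced about the uniform density.

**Theorem 3.3.** *Let the model be convex and $n\ge9$.*

1. *There is an estimator with $r(\hat\theta,\epsilon_j)\le C\Psi_j$ for all $j$. It satisfies*
$$r(\hat\theta,\epsilon)\le C\sqrt{\log\log(16+n\epsilon)}\ \mathcal R_n(\epsilon)\qquad\text{for all }\epsilon\in[0,1/2].$$
2. *If the model is $b$-balanced, then for every estimator $\hat\theta$ and every $A\ge32/b$,*
$$\big|\{j:\ r(\hat\theta,\epsilon_j)\le\Psi_j/A\}\big|\le16e^{-A^2/72}J.$$

An exceptional set is necessary in part 2, because an estimator tuned to a single scale attains order $R_j$ there. The statement has the form of Rissanen's lower bound [21], with scales in place of parameter values.

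**Remark 3.1.** Suppose that contamination and sampling error act separately, in the sense that $\omega(\epsilon,\epsilon;h)\lesssim\omega(\epsilon,\epsilon;0)+\omega(0,0;h)$. Then Lemma 6.1(2) and (6) give $\Psi_j\lesssim R_j+\sqrt{\log(j+1)}R_1\lesssim R_j$, so adaptation is free. In a convex model, a cost can therefore arise only when the two sources of error interact.

## 4 Applications

### 4.1 Total Variation Loss

The entropy term in (2) can be replaced by the minimax error itself.

**Corollary 4.1.** *Let $\mathbb T$ be a set of distributions, $L=\mathsf{TV}$ and $n\ge3$. For every model there is an estimator with*
$$r(\hat\theta,\epsilon)\le C\big(\mathcal R_{\lfloor n/3\rfloor}(\epsilon)+\epsilon+n^{-1/2}\big)\qquad\text{for all }\epsilon\in[0,1/2].$$

The minimax error can be smaller than $n^{-1/2}$, and in that range adaptation has a cost.

**Theorem 4.1.** *There is $c>0$ such that, for all large $n$, some centrally symmetric convex model on a finite sample space, with total variation loss, satisfies*
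$$\inf_{\hat\theta}\ \sup_{\epsilon\le1/2}\ \frac{r(\hat\theta,\epsilon)}{\mathcal R_n(\epsilon)}\ge c\sqrt{\log\log n}.$$

With Theorem 3.3(1), this proves (4).

### 4.2 Gamma Location Model

Fix $a\in(1,2)$ and put $\kappa=1-1/a$. For $\theta\in[0,1]$, let $P_\theta$ have density $(x-\theta)_+^{a-1}e^{-(x-\theta)}/\Gamma(a)$. Take $\mathbb T=\mathbb R$ with loss $|\hat\theta-\theta|$, which on $\Theta$ is equivalent to total variation. The rate without contamination is $n^{-1/a}$ [13].

**Theorem 4.2.** *For all large $n$, uniformly in $\epsilon\in[0,1]$,*
$$\mathcal R_n(\epsilon)\asymp n^{-1/a}\vee n^{-\kappa}\epsilon^{1-2\kappa}\vee\epsilon .$$
*There is an estimator such that, for all $\epsilon$,*
$$r(\hat\theta,\epsilon)\lesssim n^{-1/a}\vee\Big(\frac{\log\log(16+n\epsilon)}n\Big)^{\kappa}\epsilon^{1-2\kappa}\vee\epsilon .$$
*Every estimator satisfies $r(\hat\theta,\epsilon)\gtrsim(n^{-1}\log\log n)^\kappa\epsilon^{1-2\kappa}$ at some $\epsilon\in[n^{-2/3},n^{-1/2}]$.*

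The cost of adaptation in this one-parameter model is thus of exact order $(\log\log n)^\kappa$. For $\epsilon=n^{-c}$ with $1/2<c<1$, the minimax error is polynomially smaller than (2). It is also polynomially larger than the general lower bound $\mathcal R_n(0)\vee\epsilon$ in [5].

### 4.3 White Noise Model

Let $P_f$ be the law of $dY_t=f(t)\,dt+dW_t$ on $[0,1]$, with $f$ in the Hölder ball of smoothness $\beta$ from [5, Section 5] and loss $\|\hat f-f\|_\infty$. Theorem 5.1 and Corollary 5.1 of [5] show that $\mathcal R_n(\epsilon)$ has order $(n^{-1}\log n\vee\epsilon^2)^{\beta/(2\beta+1)}$ for $\epsilon<1/4$. The estimator there uses $\epsilon$, and the authors ask whether this is necessary.

**Corollary 4.2.** *For all large $n$, there is an estimator with $r(\hat f,\epsilon)\lesssim(n^{-1}\log n\vee\epsilon^2)^{\beta/(2\beta+1)}$ for all $\epsilon\le1/5$.*

This case needs only (5), and Lepski's method would also handle it.

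## 5 Discussion with a Result for Arbitrary Models

Without convexity, a constant change in $n$ or a small change in $\epsilon$ can alter $\mathcal R_n(\epsilon)$ by an arbitrary factor. We therefore measure the cost in sample size, and allow the benchmark to face contamination $(1+\gamma)\epsilon$.

**Theorem 5.1.** *For $n\ge16$ and $\gamma\in[0,1]$, let $\Lambda=\log\log n+\log(n\wedge\gamma^{-1})$.*

1. *For every model and every $\eta>0$, some estimator based on $N\le Cn\Lambda$ observations satisfies $r(\hat\theta,\epsilon)\le5\mathcal R_n((1+\gamma)\epsilon)+\eta$ for all $\epsilon\le1/2$.*
2. *For every $A\ge1$ there is $c>0$ with the following property. For all large $n$ and all $\gamma$, there is a model in which any estimator satisfying $r(\hat\theta,\epsilon)\le A\mathcal R_n((1+\gamma)\epsilon)+1/n$ for all $\epsilon\le1/2$ needs $N\ge cn\Lambda$ observations.*

Up to constants, part 1 is also what Lepski's method gives after confidence amplification. Part 2 shows that no method can avoid this cost.

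Our results have several limits. The error $\mathcal R_n(\epsilon)$ at known $\epsilon$ is an input to (3), and we do not give a general formula for it. The optimality of (3) is proved only for balanced models. Errors are measured at constant probability rather than in expectation, and no computational efficiency is claimed.

## 6 Proofs

We use two elementary facts throughout.

*Rounding.* Replacing $\epsilon+\zeta$ by $\epsilon$ in (1), with the same $Q$, changes the law of $n$ observations by at most $n\zeta$ in total variation.

*Two points.* If $M\in\mathcal U_\epsilon(\theta)$, $M'\in\mathcal U_\epsilon(\theta')$ and $\mathsf{TV}(M^n,M'^n)<1/2$, then $\mathcal R_n(\epsilon)\ge L(\theta,\theta')/2$. Otherwise two disjoint events would have probability at least $3/4$ under the respective laws.

### 6.1 Proofs in Section 2 and Section 3

**Proof of Theorem 2.1.** Put $d=L(s,t)$. We may assume both hypotheses are nonempty.

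(1) Choose a set $B$ with $s(B)-t(B)=d$. Under $H_0$ we have $M(B)\ge(1-\epsilon)(s(B)-d/4)$. Under $H_1$ we have $M(B)\le(1-\epsilon)(t(B)+d/4)+\epsilon$. The gap is at least $d/4-\epsilon>\sqrt{2x/n}$. Compare $\hat P(B)$ with the midpoint and apply Hoeffding's inequality.

(2) Let $h^2=4x/n$ and $d>2\omega(\epsilon',\epsilon;h)$. Parameters from the two hypotheses are at least $d/2$ apart. Hence $H_0$ and $H_1$ are convex sets of laws with $H(M_0,M_1)>h$ for all $M_0\in H_0$, $M_1\in H_1$.

Let $\mu$ dominate the model, and first restrict to $Q\ll\mu$. Put $\zeta=h^2/4<1/2$ and
$$\mathcal G=\{g\in L_\infty(\mu):\zeta\le g\le1/\zeta\},\qquad F(g;M_0,M_1)=M_0g+M_1(1/g).$$
For a fixed pair, taking $g=\sqrt{m_1/m_0}$ clipped to $[\zeta,1/\zeta]$ gives
$$F\le2\int\sqrt{m_0m_1}+2\zeta\le2(1-\zeta).$$
The set $\mathcal G$ is convex and weak-star compact. The function $F$ is affine in $(M_0,M_1)$. It is convex and weak-star lower semicontinuous in $g$, because $M_1(1/g)$ is the supremum of $M_1(2v-v^2g)$ over bounded $v$. Under these conditions, Fan's minimax theorem [10] gives $\min_g\sup F=\sup\min_gF$. So some $g$ satisfies
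$$\sup_{H_0}M_0g+\sup_{H_1}M_1(1/g)\le2(1-\zeta).$$

Choose a version of $g$ with values between its essential infimum and essential supremum. Then allowing arbitrary $Q$ changes neither supremum. After multiplying $g$ by a constant, both suprema equal their geometric mean, which is at most $1-\zeta$. By Markov's inequality, the test $\mathbb I\{\prod_ig(X_i)>1\}$ has both errors at most $(1-\zeta)^n\le e^{-x}$.

(3) If $d>4\mathcal R_k(\epsilon)$, take an estimator on $k$ observations with $r(\tilde\theta,\epsilon)<d/4$. The event $L(\tilde\theta,s)<d/2$ has probability at least $3/4$ under $H_0$ and at most $1/4$ under $H_1$. By Hoeffding's inequality, a majority vote over $\lceil8x\rceil$ disjoint blocks errs with probability at most $e^{-x}$. ∎

**Proof of Theorem 3.1.** Fix $s\in S_i$ with $L(\theta,s)\le\psi_i/4$. A candidate $t\in S_j$ can beat $s$ without a test only if $j\le i$ and $L(s,t)\le\psi_i$. If a test is run, then $L(s,t)>\psi_i$, so the true law belongs to the hypothesis attached to $s$. In that case $s$ loses with probability at most $e^{-x_{ij}}$.

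Thus $D(s)\le\psi_i$ outside an event of the stated probability. If $\hat\theta$ is not the candidate $s$, one of them beats the other, so $L(\hat\theta,s)\le D(s)\vee D(\hat\theta)=D(s)$. The triangle inequality finishes the proof. ∎

**Proof of Theorem 3.2.** Let $x_{ij}=6\log(|i-j|+2)$ and
$$\psi_j=\Big[4\mathcal R_m(\epsilon_j)\vee\max_{i\le j}\Delta_m(\epsilon_i,\epsilon_j;x_{ij})\Big]+\eta/2,$$
which is nondecreasing in $j$. Choose estimators $\tilde\theta_j$ on $m$ observations with $r(\tilde\theta_j,\epsilon_j)\le\psi_j/4$. By separability they may be taken countably valued, which makes the construction measurable.

Take three disjoint blocks of $m$ observations. Let $S_j$ consist of the values of $\tilde\theta_j$ on the first two blocks, and play the matches on the third. Suppose $\epsilon\le\epsilon_i$. The set $S_i$ has no point within $\psi_i/4$ of $\theta$ with probability at most $1/16$. Otherwise, Theorem 3.1 bounds the conditional failure probability by $2\sum_{k\in\mathbb Z}(|k|+2)^{-6}<1/16$. Rounding extends the bound to $\epsilon\le\epsilon_i+1/(8n)$ at an additional cost of $1/8$. ∎

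Theorem 3.3 needs two lemmas.

**Lemma 6.1.** *In a convex model the following hold.*

1. *$\omega(\epsilon',\epsilon;Ah)\le A^2\omega(\epsilon',\epsilon;h)$ for $A\ge1$ and $\epsilon'\le\epsilon$.*
2. *$\omega(\epsilon,\epsilon;h)\le2(1\vee3h\sqrt n)\,\mathcal R_n(\epsilon)$.*
3. *If $n\ge9$ and $\epsilon^+\le(2\epsilon+2/n)\wedge\frac12$, then $\mathcal R_{\lfloor n/3\rfloor}(\epsilon^+)\le1320\,\mathcal R_n(\epsilon)$.*

**Proof.** (1) Given $M'\in\mathcal U_{\epsilon'}(\theta')$ and $M\in\mathcal U_\epsilon(\theta)$, replace $M$ by $M'+A^{-2}(M-M')$. This law lies in $\mathcal U_\epsilon(\theta'+A^{-2}(\theta-\theta'))$. The claim follows from the convexity of $H^2$.

(2) Let $M\in\mathcal U_\epsilon(\theta)$ and $M'\in\mathcal U_\epsilon(\theta')$ satisfy $H(M,M')\le h$. Put $u=1/(1\vee3h\sqrt n)$ and $M_\pm=\frac12(M+M')\pm\frac u2(M-M')$. These laws lie in the $\epsilon$-neighbourhoods of two parameters at distance $u\|\theta-\theta'\|$, and
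$$H^2(M_+,M_-)\le u^2\int\frac{(m-m')^2}{m+m'}\le2u^2h^2 .$$
So $\mathsf{TV}(M_+^n,M_-^n)\le\sqrt{2n}\,uh<1/2$, and the two-point bound applies.

(3) Let $\tilde\theta$ use $n$ observations and put $r=r(\tilde\theta,\epsilon)$. Fix $\theta_0\in\Theta$ and $\lambda=1/220$. From $\lfloor n/9\rfloor$ draws of $M\in\mathcal U_{\epsilon^+}(\theta)$, generate $n$ observations as follows. With probability $\lambda$ use the next unused draw, and otherwise sample from $P_{\theta_0}$. By Markov's inequality, the supply runs out with probability at most $9\lambda$.

With an unlimited supply, the generated observations would be i.i.d. from
$$\lambda M+(1-\lambda)P_{\theta_0}\in\mathcal U_{\lambda\epsilon^+}\big(\theta_0+\lambda'(\theta-\theta_0)\big),\qquad\lambda'=\frac{\lambda(1-\epsilon^+)}{1-\lambda\epsilon^+}\ge\frac1{440}.$$
Since $\lambda\epsilon^+\le\epsilon+2\lambda/n$, rounding costs at most $2\lambda$. Therefore $\theta_0+(\tilde\theta-\theta_0)/\lambda'$ is within $440r$ of $\theta$, except with probability at most $\frac14+11\lambda=0.3$.

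Compute three independent copies, and return one that is within $880r$ of another if there is one. At least two copies are accurate except with probability at most $0.216$, and then the error is at most $1320r$. ∎

The next lemma is a standard change of measure, as in [3], summed over many alternatives.

**Lemma 6.2.** *Suppose $M_j^n(E_j)\ge3/4$ for each $j$ in a finite set, and no outcome lies in more than $B$ of the events $E_j$. Then every law $\bar M$ satisfies*
$$\sum_j\exp\{-n\chi^2(M_j\|\bar M)\}\le2B.$$

**Proof.** By the Cauchy–Schwarz inequality, $9/16\le\bar M^n(E_j)\,(1+\chi^2(M_j\|\bar M))^n$. Now use $\sum_j\bar M^n(E_j)\le B$. Independent randomization does not affect the argument. ∎

**Proof of Theorem 3.3(1).** Apply Theorem 3.2 to the scales, with $\eta=R_1$. Lemma 6.1(3) gives $\mathcal R_m(\epsilon_j)\lesssim R_j$. Since $m\ge n/4$, Theorem 2.1(2) and Lemma 6.1(1) give
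$$\Delta_m\big(\epsilon_i,\epsilon_j;6\log(j-i+2)\big)\le192\,\omega\Big(\epsilon_i,\epsilon_j;\sqrt{\log(j-i+2)/n}\Big).$$
Hence $r(\hat\theta,\epsilon_j)\lesssim\Psi_j$. By Lemma 6.1(2), $\Psi_j\le6\sqrt{\log(j+1)}\,R_j$.

Given $\epsilon\le1/2$, let $\epsilon^+$ be the smallest of the points $2^{-k}$, $1\le k\le\log_2n$, with $\epsilon^+\ge\epsilon$. Let $\epsilon_j$ be the scale of its group. Then $\epsilon^+\le2\epsilon+2/n$, so $R_j\le2\mathcal R_n(\epsilon^+)\lesssim\mathcal R_n(\epsilon)$ by Lemma 6.1(3). Also $j\le1+\log_2(n\epsilon^+)\le2+\log_2(1+n\epsilon)$. The second bound follows from $r(\hat\theta,\epsilon)\le r(\hat\theta,\epsilon_j)$. ∎

**Proof of Theorem 3.3(2).** The pairs that define $\Psi_j$ differ from one scale to another. We move many of them to a common centre by pooling their smaller contaminations, and then apply Lemma 6.2.

*Step 1: reduction to a window.* Call $j$ exceptional if $r(\hat\theta,\epsilon_j)\le\Psi_j/A$. Then $\Psi_j\ge AR_j$, so the maximum in (3) is attained by the modulus at some index $i(j)$. Lemma 6.1(2) gives
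$$AR_j\le\Psi_j\le6\sqrt{\log(j-i(j)+2)}\,R_j. \tag{7}$$
The *width* of $j$ is the power of two $W$ with $2W\le j-i(j)<4W$. By (7), $W\ge e^{A^2/36}/5\ge e^{26}$.

Fix $W$. Let $I$ be the set of exceptional indices of width $W$ within a window of $W$ consecutive integers. We claim that
$$|I|\le\sqrt W. \tag{8}$$
Any width is at most $J$, so $2J/W$ windows suffice to cover $\{1,\dots,J\}$. Given (8), the number of exceptional indices is at most $\sum_W2JW^{-1/2}\le16Je^{-A^2/72}$, as required.

*Step 2: a common centre.* Assume $I\ne\emptyset$, and put $\epsilon_*=\min_{j\in I}\epsilon_j$, $\epsilon_j'=\epsilon_{i(j)}$ and $h^2=\log(5W)/n$. For $j\in I$ we have $i(j)\le\min I-W$. So (6) gives $1/n\le\epsilon_j'\le2^{-W}\epsilon_*$.

For each $j\in I$, choose
$$M_j=(1-\epsilon_j)P_{\theta_j}+\epsilon_jQ_j,\qquad M_j'=(1-\epsilon_j')P_{\theta_j'}+\epsilon_j'Q_j'$$
with $H(M_j,M_j')\le h$ and $\Psi_j/2\le\|\theta_j-\theta_j'\|\le\Psi_j$. Take densities with respect to a measure dominating these laws and $P_{\theta_0}$, where $\theta_0$ is the point about which the model is balanced. Let $D_j$ be the measure with density $d_j=(\sqrt{m_j}-\sqrt{m_j'})^2$. Define
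$$G=\sum_{j\in I}(\epsilon_j'Q_j'+D_j),\qquad\bar M=(1-\nu)P_{\theta_0}+G,$$
where $\nu$ is the total mass of $G$. Then
$$\nu\le W(1+\log(5W))2^{-W}\epsilon_*\le\epsilon_*/2\le1/4.$$
With $u=b/8$, put
$$\tilde M_j=\bar M+u(M_j-M_j'),\qquad\vartheta_j=\theta_0+u(\theta_j-\theta_j')\in\Theta.$$

*Step 3: $\tilde M_j\in\mathcal U_{\epsilon_j}(\vartheta_j)$.* For every $\theta\in\Theta$ the point $\theta_0+b(\theta_0-\theta)$ lies in $\Theta$. Hence $(1+b)P_{\theta_0}-bP_\theta\ge0$, and
$$P_\theta\le(2/b)P_{\theta_0}. \tag{9}$$
Using $G\ge u\epsilon_j'Q_j'$, and then (9) and $\nu\le\epsilon_j/2$, we get
$$\begin{aligned}\tilde M_j&\ge(1-\nu)P_{\theta_0}+u(1-\epsilon_j)(P_{\theta_j}-P_{\theta_j'})-u\epsilon_jP_{\theta_j'}\\&\ge(1-\epsilon_j)\big[P_{\theta_0}+u(P_{\theta_j}-P_{\theta_j'})\big]=(1-\epsilon_j)P_{\vartheta_j}.\end{aligned}$$
The measure $\tilde M_j$ has total mass one, so it belongs to $\mathcal U_{\epsilon_j}(\vartheta_j)$.

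*Step 4: the divergences.* By (9), $\bar m\ge\frac{3b}8(m_j'+d_j)$. Moreover,
$$(m_j-m_j')^2\le d_j\Big(2\sqrt{m_j'}+\sqrt{d_j}\Big)^2\le5d_j(m_j'+d_j).$$
It follows that
$$n\chi^2(\tilde M_j\|\bar M)\le\frac{40u^2}{3b}\,nh^2\le\tfrac14\log(5W).$$

*Step 5: counting.* Let $E_j=\{\|\hat\theta-\vartheta_j\|\le\Psi_j/A\}$. By Step 3, $\tilde M_j^n(E_j)\ge3/4$. Since $1/A\le u/4$, on $E_j$ we have
$$u\Psi_j/4\le\|\hat\theta-\theta_0\|\le5u\Psi_j/4.$$
If $E_j$ meets $E_l$ with $l>j$, then $\Psi_l\le5\Psi_j$. By (6) and (7), this forces $2^{l-j-1}\le30\sqrt{\log(5W)}$. As $W\ge e^{26}$, no outcome lies in more than $\log W$ of the events. Lemma 6.2 gives
$$|I|\le2(5W)^{1/4}\log W\le\sqrt W,$$
which is (8). ∎

### 6.2 Proofs in Section 4

**Proof of Corollary 4.1.** Put $\psi(\epsilon)=\mathcal R_m(\epsilon)+\epsilon+n^{-1/2}$, where $m=\lfloor n/3\rfloor$. Group the multiples of $1/(8n)$ in $[0,1/2]$ by the value of $\lfloor\log_2\psi\rfloor$. Let $\epsilon_1<\dots<\epsilon_J$ be the largest points of the groups. Then $\psi(\epsilon_j)\ge2^{j-2}n^{-1/2}$.

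By Theorem 3.2 with $\eta=n^{-1/2}$ and Theorem 2.1(1), for $\epsilon\le\epsilon_j+1/(8n)$,
$$r(\hat\theta,\epsilon)\lesssim\mathcal R_m(\epsilon_j)+\epsilon_j+\sqrt{\log(j+1)/n}\lesssim\psi(\epsilon_j).$$
Given $\epsilon$, round it down to the grid and let $j$ index the resulting group. Then $\epsilon\le\epsilon_j+1/(8n)$ and $\psi(\epsilon_j)\le2\psi(\epsilon)$. ∎

**Proof of Theorem 4.1.** Let $K$ be the largest integer with $K^{5K}\le n$, and let $T=\frac12\sqrt{\log K}$. For large $n$ we have $1\le T\le K$ and $T\asymp\sqrt{\log\log n}$. For $1\le k\le K$ put
$$a_k=K^{2k+1}/n,\qquad w_k=K^{K+k+2}/n,\qquad\epsilon_k=2Ta_k,$$
so that $w_k/a_k=K^{K+1-k}\ge K$. On the points $*,y_1,z_1,\dots,y_K,z_K$, define for $t\in[-T,T]^K$
$$P_t(y_k)=a_k(T-t_k),\qquad P_t(z_k)=nw_k^2-w_kt_k,$$
with the remaining mass at $*$. We have $P_t(y_k)\in[0,2Ta_k]$ and $P_t(z_k)\in[0,2nw_k^2]$. These masses total at most $4K^{4K+5}/n\le1/2$. The total variation norm on $\mathbb T=\mathbb R^K$ satisfies
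$$\max_kw_k|t_k|\le\|t\|\le2\sum_kw_k|t_k|.$$

*Known level.* At level $\epsilon_k$, use $\hat t_l=nw_l-\hat P(z_l)/w_l$ for $l\le k$, and $\hat t_l=T-\hat P(y_l)/a_l$ for $l>k$. Coupling with a clean sample shows that, for every point $x$,
$$\mathbb E|\hat P(x)-P_t(x)|\le\sqrt{P_t(x)/n}+\epsilon_k(P_t+Q)(x).$$
Therefore
$$\tfrac12\mathbb E\|\hat t-t\|\le\sqrt2\sum_{l\le k}w_l+2\epsilon_k+\sum_{l>k}w_l\sqrt{\frac{2T}{na_l}}+2\epsilon_k\max_{l>k}\frac{w_l}{a_l}.$$
The four terms are at most $2\sqrt2w_k$, $4w_k$, $\sqrt2w_1$ and $4w_k$. Markov's inequality gives $\mathcal R_n(\epsilon_k)\lesssim w_k$.

*Unknown level.* Let $e_k$ be the $k$th unit vector and
$$M_k=P_0+Tw_k(\delta_*-\delta_{z_k})=P_{Te_k}+Ta_k(\delta_{y_k}-\delta_*).$$
Since $P_{Te_k}(*)\ge1/2$, we have $M_k\in\mathcal U_{\epsilon_k}(Te_k)$. Also
$$n\chi^2(M_k\|P_0)\le T^2(1+2nw_k^2)\le\tfrac12\log K.$$
The events $\{\|\hat\theta-Te_k\|\le Tw_k/3\}$ are disjoint. If each had $M_k^n$-probability at least $3/4$, Lemma 6.2 would give $\sqrt K\le2$. So for some $k$,
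$$r(\hat\theta,\epsilon_k)\ge Tw_k/3\gtrsim T\,\mathcal R_n(\epsilon_k).\qquad∎$$

**Proof of Theorem 4.2.** Write $\rho_n(\epsilon)=n^{-\kappa}\epsilon^{1-2\kappa}$, so that $\rho_n(1/n)=n^{-1/a}$.

*Upper bound at known $\epsilon$.* Let $\xi=\epsilon\vee n^{-1}$. If $\xi>1/576$, a constant estimator suffices. Otherwise put
$$u=(144n\xi^2)\wedge\tfrac14,\qquad v=\xi+5\sqrt{u/n}\le61\xi\le u/2.$$
Let $F$ be the distribution function of $P_0$. Define $\hat\theta$ as the empirical $u$-quantile minus $F^{-1}(u)$.

The contaminated distribution function is within $\xi$ of $F(\cdot-\theta)$. At $x_-=\theta+F^{-1}(u-v)$ it is at most $u-5\sqrt{u/n}$. At $x_+=\theta+F^{-1}(u+v)$ it lies between $u+5\sqrt{u/n}$ and $2u$. By Chebyshev's inequality, the empirical quantile lies in $[x_-,x_+]$ except with probability at most $4/25$. Since $(F^{-1})'(y)\asymp y^{-\kappa}$ on $(0,1/2]$, the error is then at most $Cvu^{-\kappa}\lesssim\rho_n(\xi)\vee\xi$.

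*Adaptive upper bound.* Apply (5) with $\epsilon_j=(2^j/n)\wedge1$, $j\le\lceil\log_2n\rceil$, and $\eta=1/n$. Here $n_j\asymp n/\log(j+1)$. Because $2^{j(1-2\kappa)}\gtrsim\log^{1/a}(j+1)$, we have $n_j^{-1/a}\lesssim\rho_n(\epsilon_j)$. Hence
$$r(\hat\theta,\epsilon_j)\lesssim\log^\kappa(j+1)\,\rho_n(\epsilon_j)\vee\epsilon_j.$$
Taking the first $\epsilon_j\ge\epsilon$ gives the stated bound.

*A family of alternatives.* Let $0<\epsilon\le n^{-1/2}$ and $1\le k\le n$. For a small constant $c$, put
$$z=(n\epsilon^2/k)^{1/a}\le1,\qquad\theta=c\epsilon z^{1-a}=ck^\kappa\rho_n(\epsilon)\le1.$$
We claim that
$$n\chi^2(M\|P_0)\le k/10\quad\text{for some }M\in\mathcal U_\epsilon(\theta). \tag{10}$$

The likelihood ratio $p_\theta/p_0=(1-\theta/x)_+^{a-1}e^\theta$ lies between $1-\theta/x$ and $1+2\theta$. Let $\tilde m$ equal $p_\theta\vee p_0$ on $(0,z]$ and $p_\theta$ elsewhere. Its integral is $1+\sigma$, where
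$$0\le\sigma\le\theta\int_0^z\frac{p_0(x)}x\,dx\le C\theta z^{a-1}=Cc\epsilon.$$
For small $c$, the law $M$ with density $\tilde m/(1+\sigma)$ is therefore in $\mathcal U_\epsilon(\theta)$. Further,
$$\chi^2(M\|P_0)\le\operatorname{Var}_{P_0}\Big(\frac{\tilde m}{p_0}\Big)\le4\theta^2+\theta^2\int_z^\infty\frac{p_0(x)}{x^2}\,dx\le C\theta^2z^{a-2}=\frac{Cc^2k}n.$$
This proves (10).

*Lower bound at known $\epsilon$.* With $k=1$, (10) gives $\mathsf{TV}(M^n,P_0^n)\le\frac12\sqrt{e^{1/10}-1}<0.2$. So $\mathcal R_n(\epsilon)\gtrsim\rho_n(\epsilon)$ for $\epsilon\le n^{-1/2}$. At $\epsilon=1/(10n)$, rounding gives $\mathsf{TV}(P_\theta^n,P_0^n)<0.3$, so $\mathcal R_n(0)\gtrsim n^{-1/a}$.

The bound on the likelihood ratio also gives $\mathsf{TV}(P_0,P_\theta)\le C\theta$. When $C\theta\le\epsilon$, the normalization of $p_0\vee p_\theta$ belongs to both $\mathcal U_\epsilon(0)$ and $\mathcal U_\epsilon(\theta)$. Hence $\mathcal R_n(\epsilon)\gtrsim\epsilon$, and this dominates $\rho_n(\epsilon)$ for $\epsilon\ge n^{-1/2}$.

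*Adaptive lower bound.* Define $q$ by $q^{1-2\kappa}=4$, and let $K=\lfloor\log n/(6\log q)\rfloor$. Apply (10) with $k=\log K$ at the levels $\epsilon_l=q^ln^{-2/3}$, $1\le l\le K$. The resulting parameters satisfy $\theta_{l+1}=4\theta_l$, so the events $\{|\hat\theta-\theta_l|\le\theta_l/2\}$ are disjoint. For large $n$ we have $Ke^{-k/10}>2$. By Lemma 6.2, some $l$ satisfies
$$r(\hat\theta,\epsilon_l)\ge\theta_l/2\gtrsim(\log\log n)^\kappa\rho_n(\epsilon_l).\qquad∎$$

**Proof of Corollary 4.2.** Use (5) with $\eta=1/n$ and $\epsilon_j=(2^j\sqrt{\log n/n})\wedge\frac15$, stopping at the first level equal to $1/5$. Then
$$\frac{\log n_j}{n_j}\lesssim\frac{\log(j+1)\log n}n\lesssim\epsilon_j^2.$$
The upper bound quoted from [5] gives $r(\hat f,\epsilon_j)\lesssim\epsilon_j^{2\beta/(2\beta+1)}$. Take the first $\epsilon_j\ge\epsilon$. ∎

### 6.3 Proofs in Section 5

**Proof of Theorem 5.1(1).** Consider two grids in $[0,1]$. The first consists of the multiples of $1/(8N)$. The second, available when $\gamma>0$, consists of $0$ and the points $(1+\gamma)^k/(8N)$, $k\ge0$. For every $\epsilon\le1/2$, each grid has a point in $[\epsilon-1/(8N),(1+\gamma)\epsilon]$. The smaller grid has size
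$$J\le(8N+1)\wedge\big(2+2\gamma^{-1}\log(8N)\big).$$
For $N=\lfloor Cn\Lambda\rfloor$ we have $\log(J+1)\lesssim\Lambda+\log C$. So for a large universal $C$, $\lfloor N/3\rfloor\ge n\lceil48\log(J+1)\rceil$. Apply (5) with sample size $N$. ∎

**Proof of Theorem 5.1(2).** *Case $\gamma^{-1}\le\log n$.* Here $\Lambda\le2\log\log n$. Use the Gamma model with $a=3/2$. We may assume $N'=N\vee n\le n^{3/2}$. By Theorem 4.2 at sample sizes $N'$ and $n$, some $\epsilon\in[1/n,n^{-1/2}]$ satisfies
$$\Big(\frac{\log\log N'}{N'}\Big)^\kappa\epsilon^{1-2\kappa}\lesssim A\mathcal R_n(2\epsilon)+\frac1n\lesssim An^{-\kappa}\epsilon^{1-2\kappa}.$$
Thus $N'\ge cn\log\log n$, with $c$ depending on $A$. For large $n$ this forces $N'=N$.

*Case $\gamma^{-1}>\log n$.* Put
$$K=\big\lfloor\gamma^{-1}\wedge(n/2048)^{1/4}\big\rfloor,\qquad g=512K/n,\qquad\tau_j=(K+j)g\quad(1\le j\le K).$$
For large $n$ we have $K\ge4$, $K^3g\le1/4$ and $\log(K/2)\asymp\Lambda$. On $\{0,1,\dots,K\}$, let $\bar M$ give mass $\tau_j$ to each $j\ge1$ and the rest to $0$. Let $P_j$ be obtained from $\bar M$ by moving all the mass at $j$ to $0$. Take $\mathbb T=\Theta=\{1,\dots,K\}$ with the metric $L(j,l)=n^{j\vee l}$ for $j\ne l$.

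We first show that $\mathcal R_n(\tau_j-g)\le n^{j-1}$. Output a cell $k\ge j$ with $\hat P(k)<\tau_j-g/2$ if there is one, and output $1$ otherwise. Let $l$ be the true parameter and $M$ the contaminated law. Then $M(l)\le\tau_j-g$, while every other cell $k\ge j$ has
$$M(k)\ge\tau_k-4K^2g^2\ge\tau_k-g/4.$$
Each $\hat P(k)$ with $k\ge1$ has variance at most $4Kg/n$. By Chebyshev's inequality, the probability that some cell $k\ge j$ falls on the wrong side of the threshold is at most
$$\frac{4Kg}n\Big(\frac4{g^2}+\sum_{i\ge1}\frac{16}{i^2g^2}\Big)\le\frac14.$$
Outside this event, the output is $l$ if $l\ge j$, and the loss is at most $n^{j-1}$ if $l<j$.

Now put $\epsilon_j=\tau_j-3g$. Since $\gamma\le1/K$, we have $(1+\gamma)\epsilon_j\le\tau_j-g$. The assumed estimator therefore satisfies $r(\hat\theta,\epsilon_j)\le An^{j-1}+1/n<n^j$. So it equals $j$ with probability at least $3/4$ under every law in $\mathcal U_{\epsilon_j}(j)$. Consider
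$$M_j=\bar M+4g(\delta_0-\delta_j)=P_j+(\tau_j-4g)(\delta_j-\delta_0).$$
This law lies in $\mathcal U_{\epsilon_j}(j)$, because $\epsilon_jP_j(0)\ge\epsilon_j-4K^3g^2\ge\tau_j-4g$. Also $\chi^2(M_j\|\bar M)\le32g/K=2^{14}/n$. Lemma 6.2, applied to the disjoint events $\{\hat\theta=j\}$, gives $K\exp(-2^{14}N/n)\le2$. Hence $N\ge2^{-14}n\log(K/2)\gtrsim n\Lambda$. ∎

## References

1. L. Birgé. Sur un théorème de minimax et son application aux tests. *Probab. Math. Statist.* 3, 1984.
2. L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42, 2006.
3. L. D. Brown and M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24, 1996.
4. T. T. Cai and M. G. Low. On adaptive estimation of linear functionals. *Ann. Statist.* 33, 2005.
5. M. Chen, C. Gao and Z. Ren. A general decision theory for Huber's ε-contamination model. *Electron. J. Statist.* 10, 2016. arXiv:1511.04144.
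6. A. S. Dalalyan and A. Minasyan. All-in-one robust estimator of the Gaussian mean. arXiv:2002.01432.
7. L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation.* Springer, 2001.
8. I. Diakonikolas, C. Gao, D. M. Kane and Y. Luo. Adaptive robust confidence sets in high dimensions. arXiv:2610.15723.
9. D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. *Ann. Statist.* 19, 1991.
10. K. Fan. Minimax theorems. *Proc. Nat. Acad. Sci. USA* 39, 1953.
11. A. Goldenshluger, A. Juditsky and A. Nemirovski. Hypothesis testing by convex optimization. *Electron. J. Statist.* 9, 2015.
12. P. J. Huber. Robust estimation of a location parameter. *Ann. Math. Statist.* 35, 1964.
13. I. A. Ibragimov and R. Z. Has'minskii. *Statistical Estimation: Asymptotic Theory.* Springer, 1981.
14. A. Jain, A. Orlitsky and V. Ravindrakumar. Robust estimation algorithms don't need to know the corruption level. arXiv:2202.05453.
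15. A. Juditsky and A. Nemirovski. Aggregating estimates by convex optimization. arXiv:2107.07836.
16. L. Le Cam. Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1, 1973.
17. O. V. Lepski. Asymptotically minimax adaptive estimation I: upper bounds. *Theory Probab. Appl.* 36, 1991.
18. H. Liu and C. Gao. Density estimation with contaminated data: minimax rates and theory of adaptation. arXiv:1712.07801.
19. Y. Luo and C. Gao. Adaptive robust confidence intervals. arXiv:2410.22647.
20. A. Prasadan and M. Neykov. Information theoretic limits of robust sub-Gaussian mean estimation under star-shaped constraints. arXiv:2412.03832.
21. J. Rissanen. Universal coding, information, prediction, and estimation. *IEEE Trans. Inform. Theory* 30, 1984.
22. S. Vallinayagam, A. Pensia and V. Jog. On the sample complexity of robust binary hypothesis testing. arXiv:2605.24741.
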